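# Sharp tuning rates for hierarchically penalized Cox regression with overlapping groups

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Hierarchically penalized Cox regression handles overlapping groups by multiplying each variable effect by the sum of the effects of its groups. With disjoint groups, unimportant groups are known to be removed when the tuning parameter is of larger order than $n^{-3/4}$. We determine which variables are removed when groups overlap, and give a necessary and sufficient condition on the tuning parameter. Overlap can change the local exponent of the penalty from $1/2$ to $2/3$. As a result, every group structure has uniform threshold either $n^{-3/4}$ or $n^{-2/3}$. If each group has a variable of its own, the first case occurs exactly when the membership sets of the variables are nested or disjoint. For groups and true models of bounded size, the thresholds extend to $\log p=o(n)$, with $n/\log p$ in place of $n$. We also find the limit distribution at the new threshold, and show that adaptive weights can select the variables correctly while selecting a group with probability tending to one half.

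*Some key words*: Bridge penalty; Cox model; Group variable selection; High-dimensional data; Latent group lasso; Overlapping groups.

## 1. INTRODUCTION

Genomic survival studies commonly relate a failure time $T$ to a vector $X$ of $p$ covariates through the model of Cox (1972),
$$h(t\mid X)=h_0(t)\exp(\beta'X),\tag{1}$$
in which the baseline hazard $h_0$ is arbitrary. Most coefficients are expected to vanish, and the covariates come in groups, such as pathways, that share members.

Wang et al. (2009) select groups and variables together by writing each coefficient as a group effect times a variable effect and penalizing both. For disjoint groups, their Corollary 1 shows that unimportant groups are removed if $n^{3/4}\lambda_n\to\infty$ and $\lambda_n=O(n^{-1/2})$. For overlapping groups, their §6 replaces the group effect by a sum over the groups containing the variable. That version is the one used in their data analysis, but we know of no theory for it. We ask which variables it removes, and how large $\lambda_n$ must be.

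With disjoint groups the penalty is a group bridge. This was studied in linear regression by Huang et al. (2009) and Zhou & Zhu (2010), and in the Cox model by Huang et al. (2014), all for $p<n$. The group bridge can also be summed over overlapping groups, but this gives a different penalty, under which dropping a group deletes its shared variables. For separable bridge penalties, Knight & Fu (2000) obtained limit distributions, and Zhang & Zhang (2012) studied global solutions in high-dimensional linear regression.

The closest work concerns the latent group lasso (Jacob et al., 2009; Obozinski et al., 2011). A variational formula in the second paper shows that the penalty considered here is their norm evaluated at the square roots of the absolute coefficients. They distinguish strong and weak group-supports, and their consistency theorem places the selected groups between the two. Percival (2012) studied an adaptive version, assuming a unique decomposition that gives no weight to groups mixing zero and nonzero coefficients.

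We show that the groups lying between the two supports create a third kind of singularity in the hierarchical penalty, with exponent $2/3$. This leads to an exact tuning threshold, which needs no uniqueness, strict complementarity or irrepresentable condition. The sufficiency part holds in high dimensions, both for global maximizers and for the output of the alternating algorithm.

## 2. PENALIZED PARTIAL LIKELIHOOD WITH OVERLAPPING GROUPS

We observe independent and identically distributed triples $(Y_i,\delta_i,X_i)$, $i=1,\dots,n$, where $Y_i$ is the follow-up time and $\delta_i$ indicates failure. Let $D$ be the set of failures and $R_i$ the risk set at $Y_i$. Write
$$\ell(\beta)=\frac1n\sum_{i\in D}\Big\{\beta'X_i-\log\sum_{l\in R_i}\exp(\beta'X_l)\Big\},\qquad U(\beta)=\nabla\ell(\beta).$$
We use $|\cdot|$ and $\|\cdot\|$ for the $l_1$- and $l_2$-norms.

Let the groups $g_1,\dots,g_K$ cover $\{1,\dots,p\}$, where $p\geq2$. Put $G_j=\{k:j\in g_k\}$ and $a_j(\gamma)=\sum_{k\in G_j}\gamma_k$. The method maximizes
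$$Q_n(\gamma,\theta)=\ell(\beta)-\frac{\lambda_n}{2}\Big(\sum_k\gamma_k+\sum_j|\theta_j|\Big),\qquad \beta_j=\theta_ja_j(\gamma),\quad\gamma\geq0.\tag{2}$$
This is criterion (13) of Wang et al. (2009), with their $\gamma$ divided by $\lambda^{1/2}$, their $\theta$ multiplied by $\lambda^{1/2}$, and $\lambda_n=2\lambda^{1/2}>0$ as in their Corollary 1.

With the conventions $0/0=0$ and $t/0=\infty$ for $t>0$, define
$$F(\beta,\gamma)=\sum_k\gamma_k+\sum_j\frac{|\beta_j|}{a_j(\gamma)},\qquad \Omega(\beta)=\frac12\min_{\gamma\geq0}F(\beta,\gamma).$$
Eliminating $\theta$ shows that maximizing (2) amounts to maximizing $Q_n(\beta)=\ell(\beta)-\lambda_n\Omega(\beta)$. The following facts are essentially those of Obozinski et al. (2011).

**LEMMA 1.** *(a) The function $\Omega$ is continuous and nondecreasing in each $|\beta_j|$. If no group has more than $M$ variables, then*
$$M^{-1/2}\sum_j|\beta_j|^{1/2}\leq\Omega(\beta)\leq\sum_j|\beta_j|^{1/2}.$$

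*(b) A vector $\gamma\geq0$ minimizes $F(\beta,\cdot)$ if and only if $\sum_{j\in g_k}|\beta_j|/a_j(\gamma)^2\leq1$ for all $k$, with equality when $\gamma_k>0$. All minimizers satisfy $\sum_k\gamma_k=\Omega(\beta)$, and they share the value of $a_j(\gamma)$ whenever $\beta_j\neq0$.*

All proofs are in the Appendix.

## 3. THE PENALTY NEAR THE TRUE COEFFICIENTS

Let $\beta^0$ be the true vector, $\mathcal A$ its support, and $\Gamma$ the set of minimizers of $F(\beta^0,\cdot)$. For $j\in\mathcal A$, let $a_j^0$ be the value of $a_j$ on $\Gamma$. Put
$$y_j=\frac{|\beta_j^0|}{(a_j^0)^2},\qquad \rho_k=\sum_{j\in g_k\cap\mathcal A}y_j\leq1.$$
We call $\rho_k$ the *load* of group $k$. The group is *active* if $\gamma_k>0$ for some $\gamma\in\Gamma$, *critical* if it has load one but is not active, and *slack* if its load is below one. The active groups form the strong group-support of Obozinski et al. (2011), and adding the critical groups gives the weak one.

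Let $\mathcal B$ contain the zero coefficients that belong to an active group, and $\mathcal C$ the other zero coefficients. Split $\mathcal C$ into $\mathcal C_1$, whose members belong to a critical group, and the remainder $\mathcal C_2$. For disjoint groups, $\mathcal A$, $\mathcal B$ and $\mathcal C$ agree with the sets of Wang et al. (2009), and $\mathcal C_1$ is empty. We assume that $\mathcal C$ is nonempty and define the *margin*
$$\sigma=\min\{1-\rho_k:g_k\cap\mathcal C\neq\emptyset\}.$$
It vanishes exactly when $\mathcal C_1$ is nonempty.

*Example* 1. Let $g_1=\{1,2\}$, $g_2=\{2,3,5\}$, $g_3=\{3,4\}$ and $\mathcal A=\{1,2,3,4\}$, and write $b_j=|\beta_j^0|$. If $\gamma_2=0$, the best choice is $\gamma_1=(b_1+b_2)^{1/2}$ and $\gamma_3=(b_3+b_4)^{1/2}$. By Lemma 1(b), the middle group is active, critical or slack according as $b_2b_3$ is greater than, equal to or less than $b_1b_4$. In the last two cases
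$$\sigma=\frac{b_1b_4-b_2b_3}{(b_1+b_2)(b_3+b_4)}.$$

**THEOREM 1.** *Fix the groups and $\beta^0$, and let $\omega(u)=|u_{\mathcal B}|+|u_{\mathcal C_1}|^{2/3}+|u_{\mathcal C_2}|^{1/2}$. There are constants $c,C>0$ such that, for all small $u$,*
$$c\,\omega(u)-C|u_{\mathcal A}|\leq\Omega(\beta^0+u)-\Omega(\beta^0)\leq C\omega(u)+C|u_{\mathcal A}|.\tag{3}$$
*As $t\downarrow0$, the function $t^{-2/3}\{\Omega(\beta^0+tv)-\Omega(\beta^0)\}$ converges locally uniformly on $\{v:v_{\mathcal C_2}=0\}$ to*
$$\Psi(v)=\frac12\inf_z\Big\{\sum_{j\in\mathcal A}\frac{y_j}{a_j^0}a_j(z)^2+\sum_{j\in\mathcal C_1}\frac{|v_j|}{a_j(z)}\Big\},\tag{4}$$
*where $z_k$ is unrestricted for active groups, nonnegative for critical groups and zero for slack groups.*

The exponents have a simple source. Giving weight $z$ to a slack group costs a multiple of $z$, and balancing this against $|u_j|/z$ yields $|u_j|^{1/2}$. For a critical group, the important variables it contains repay that cost to first order. Only a multiple of $z^2$ remains, and the balance yields $|u_j|^{2/3}$.

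## 4. COMPUTATIONAL ALGORITHM

Wang et al. (2009) alternate between maximizing (2) over $\theta$ and over $\gamma$, beginning with $\theta$. Call $(\hat\gamma,\hat\theta)$ *stationary* if neither step can increase the criterion, and write $\hat\beta$ for the corresponding coefficients. Local maximizers are stationary, because (2) is concave in each block.

**LEMMA 2.** *The iterates are bounded, and all their limit points are stationary. At a stationary point, $\hat\gamma$ minimizes $F(\hat\beta,\cdot)$, and*
$$2a_j(\hat\gamma)U_j(\hat\beta)=\lambda_n\operatorname{sgn}(\hat\beta_j)\quad\text{whenever }\hat\beta_j\neq0.\tag{5}$$

Our positive result covers every stationary point satisfying
$$Q_n(\hat\gamma,\hat\theta)\geq\ell(\beta^0)-o_p(1).\tag{6}$$
When $\lambda_n\to0$ and $|\beta^0|$ is bounded, global maximizers satisfy (6). So do the limit points of the algorithm, if the initial $\gamma$ is the indicator of $o_p(1/\lambda_n)$ groups that cover $\mathcal A$ with probability tending to one. Indeed, the first step can choose $\theta_j=\beta_j^0/a_j(\gamma)$, and later steps cannot decrease the criterion. For fixed $p$ one may start with all groups. On the original scale of Wang et al. (2009), this means starting at $\gamma_k=\lambda^{1/2}$.

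## 5. ASYMPTOTIC THEORY

### 5·1. *Conditions and general results*

The dimension, groups, coefficients and distributions may change with $n$. The baseline hazard and the constants $\tau$ and $M>1$ do not. We assume the following throughout.

*Condition* 1. We have $|X_j|\leq1$ for every $j$, and $M^{-1}\|u\|\leq E|u'(X-EX)|\leq M\|u\|$ for every $u$.

*Condition* 2. Given $X$, the censoring time is independent of $T$, is at most $\tau$, and equals $\tau$ with probability at least $1/M$. Also $0<\int_0^\tau h_0(t)\,dt<\infty$.

*Condition* 3. The nonzero $|\beta_j^0|$ lie in $[1/M,M]$. Each group, and the set $\mathcal A\cup\mathcal B$, has at most $M$ variables.

The moment bounds in Condition 1 hold if the eigenvalues of $\operatorname{cov}(X)$ are bounded away from zero and infinity and linear combinations have uniformly bounded kurtosis. A variable may belong to any number of groups. By "fixed $p$" we mean that the groups and the joint law of covariates and censoring time are also fixed, although $\beta^0$ may still vary. We then take $M\geq p$.

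Define
$$r_n=\Big(\frac{\log p}{n}\Big)^{1/2},\qquad \lambda_n^*=\frac{r_n^{3/2}}{(\sigma+r_n^{1/3})^{1/2}}.\tag{7}$$
We assume that $r_n\to0$ and $\lambda_n=O(r_n)$. The order of $\lambda_n^*$ lies between $r_n^{3/2}$ and $r_n^{4/3}$.

**THEOREM 2.** *Suppose that $\lambda_n/\lambda_n^*\to\infty$. Every sequence of stationary points satisfying (6) has*
$$\operatorname{pr}(\hat\beta_{\mathcal C}=0)\to1,\qquad\|\hat\beta-\beta^0\|=O_p(n^{-1/2}+\lambda_n).$$
*Moreover, for each $\epsilon>0$, with probability tending to one, $\hat\gamma_k=0$ for all groups with $\rho_k\leq1-\epsilon$.*

In particular, if $\log p=o(n^{1/4})$, then $\lambda_n=n^{-1/2}$ removes $\mathcal C$ and gives root-$n$ consistency, whatever the margin. For comparison, Theorem 2 of Zhou & Zhu (2010) requires disjoint groups and $p=o(n^{1/4})$, although it lets the groups and the true model grow.

The next theorem shows that (7) is the correct threshold for the maximizer of (2).

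**THEOREM 3.** *Let $\hat\beta$ be a global maximizer.*

*(a) For fixed $p$, $\operatorname{pr}(\hat\beta_{\mathcal C}=0)\to1$ if and only if*
$$n^{3/4}(\sigma+n^{-1/6})^{1/2}\lambda_n\to\infty.$$
*If $\beta^0$ is also fixed, then $\liminf\operatorname{pr}(\hat\beta_j\neq0)>0$ for every $j\in\mathcal B$.*

*(b) Let $p\to\infty$. Suppose that at least $p^{1/M}$ variables in $\mathcal C$ each belong to a group with $1-\rho_k\leq M(\sigma+r_n^{1/3})$. Suppose also that they are independent symmetric signs, independent of the other covariates and of the failure and censoring times. If $\lambda_n/\lambda_n^*\to0$, then $\operatorname{pr}(\hat\beta_{\mathcal C}=0)\to0$.*

Thus, for fixed $p$ and $\beta^0$, and $\lambda_n=O(n^{-1/2})$, the variables that can be removed consistently are exactly those in $\mathcal C$. The threshold is $n^{-3/4}$ if $\mathcal C_1$ is empty and $n^{-2/3}$ otherwise. Exact criticality is not needed for the larger threshold, which applies whenever $\sigma=O(n^{-1/6})$. This region shrinks much more slowly than the estimation error.

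### 5·2. *Two classes of group structures and the limit distribution*

Since $\sigma$ is unknown, one would like a tuning rule that depends only on the groups. For fixed $p$, call a sequence $\lambda_n=O(n^{-1/2})$ *uniformly valid* if, for every $M$, global maximizers satisfy $\operatorname{pr}(\hat\beta_{\mathcal C}=0)\to1$ uniformly over those $\beta^0$ whose nonzero entries have absolute values in $[1/M,M]$. Call the group structure *stable* if $\mathcal C$ depends on $\beta^0$ only through its support.

**THEOREM 4.** *Let $p$ be fixed.*

*(a) For a stable structure, $\lambda_n$ is uniformly valid if and only if $n^{3/4}\lambda_n\to\infty$.*

*(b) For every other structure, $\lambda_n$ is uniformly valid if and only if $n^{2/3}\lambda_n\to\infty$. This condition is already necessary at some fixed $\beta^0$.*

*(c) The structure is stable if any two of the sets $G_1,\dots,G_p$ are nested or disjoint. The converse holds if each group contains a variable that belongs to no other group.*

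Let $I$ be the Fisher information of the partial likelihood at $\beta^0$, and let $W\sim N(0,I)$. The behaviour at the larger threshold is described by a limit of the type introduced by Knight & Fu (2000).

**THEOREM 5.** *Fix $p$ and $\beta^0$. Suppose that $n^{3/4}\lambda_n\to\infty$, $n^{1/2}\lambda_n\to0$ and $n^{2/3}\lambda_n\to\lambda_0\in[0,\infty]$. For a global maximizer, $n^{1/2}(\hat\beta-\beta^0)$ converges in distribution to the almost surely unique maximizer of*
$$v'W-\tfrac12v'Iv-\lambda_0\Psi(v)\quad\text{subject to }v_{\mathcal C_2}=0.$$
*When $\lambda_0=\infty$, the last term is replaced by the constraint $v_{\mathcal C_1}=0$.*

## 6. ADAPTIVE WEIGHTS IN THE OVERLAP CASE

To remove $\mathcal B$ as well, Wang et al. (2009) use adaptive weights. In (2), this replaces $|\theta_j|$ by $w_j|\theta_j|$. Their simulations with $p<n$ take $w_j=1/|\tilde\beta_j|$, where $\tilde\beta$ maximizes $\ell$. With this choice $w_j|\beta_j^0|\to1$ in probability on $\mathcal A$. A group that is critical for equal effects therefore becomes critical for all effects with the same support.

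**THEOREM 6.** *Fix $p$ and $\beta^0$, let $w_j=1/|\tilde\beta_j|$ and $\lambda_n=n^{-1/2}/\log n$, and take a global maximizer of the weighted criterion.*

*(a) For every group structure, $\hat\beta$ has support $\mathcal A$ with probability tending to one, and $n^{1/2}(\hat\beta_{\mathcal A}-\beta^0_{\mathcal A})\to N(0,I_{\mathcal{AA}}^{-1})$ in distribution.*

*(b) In Example 1, let $d=(-1/\beta_1^0,1/\beta_2^0,1/\beta_3^0,-1/\beta_4^0)'$. If $d'I_{\mathcal{AA}}^{-1}I_{\mathcal A5}\neq0$, then $\operatorname{pr}(\hat\gamma_2>0)\to1/2$.*

The oracle property for the coefficients thus does not make the list of selected groups reproducible.

## 7. EXAMPLES

*Example* 1 (*continued*). Let $b_1=\dots=b_4=1/2$, so that $a_j^0=1$ and $y_j=1/2$. The infimum in (4) has $z_1=z_3=-z_2/2$, which gives
$$\Psi(v)=\frac12\inf_{z_2>0}\Big(\frac{z_2^2}{2}+\frac{|v_5|}{z_2}\Big)=\frac34|v_5|^{2/3}.$$
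The choice $\lambda_n=n^{-0.7}$ meets the condition known for disjoint groups. Here, by Theorem 5 with $\lambda_0=0$, it retains the fifth variable with probability tending to one.

If $X_5=(X_1+Z)/2$, where $Z$ is a symmetric sign independent of the other covariates and both times, then $I_{\mathcal{AA}}^{-1}I_{\mathcal A5}=(1/2,0,0,0)'$. Theorem 6(b) then applies to every $\beta^0$ with support $\mathcal A$.

*Example* 2. Take the groups $\{1,2\}$, $\{3,4\}$ and $\{2,3,j\}$ for $j=5,\dots,p$. Let $\beta_1^0=\dots=\beta_4^0=1$ be the only nonzero coefficients, and let the covariates be independent signs, independent of censoring. Theorems 2 and 3(b) give the threshold $(\log p/n)^{2/3}$. Changing $\beta_1^0$ to $2$ lowers it to $(\log p/n)^{3/4}$.

*Example* 3. The overlapping designs simulated by Wang et al. (2009) are stable by Theorem 4(c), so they cannot display the larger threshold. In their Example 3, the only important variable of group 3 is shared with group 2, and $\rho_3=1/3{\cdot}8$. The unshared variables of group 3 therefore lie in $\mathcal C_2$, although the group contains an important variable. This accords with their Table 1, where the minimum selection frequency of unimportant variables in important groups is 0% for this method.

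## APPENDIX

### *Proofs*

We write $\lambda$, $\lambda^*$ and $r$ without the subscript $n$, and $U^0=U(\beta^0)$. The positive constants $c$ and $C$ may change from line to line but do not depend on $n$. The $j$th unit vector is $1_j$. The *trace* of group $k$ is $g_k\cap\mathcal A$. Moving weight between groups with the same trace leaves $F(\beta^0,\cdot)$ unchanged.

*Proof of Lemma* 1. The function $F(\beta,\cdot)$ is convex, lower semicontinuous and coercive, so its minimum is attained. The inequalities in (b) are its Kuhn–Tucker conditions. Multiplying them by $\gamma_k$ and summing gives $\sum_k\gamma_k=\sum_j|\beta_j|/a_j(\gamma)$, so both sums equal $\Omega(\beta)$. Strict convexity of $1/a$ gives the uniqueness of $a_j$.

Monotonicity is clear. Since $F(\beta+\bar\beta,\gamma+\bar\gamma)\leq F(\beta,\gamma)+F(\bar\beta,\bar\gamma)$, the function $\Omega$ is subadditive. Together with $\Omega(t1_j)\leq|t|^{1/2}$, this gives the upper bound and continuity. The lower bound follows from $\sum_k\gamma_k\geq\sum_ja_j(\gamma)/M$ and $a/M+|\beta_j|/a\geq2(|\beta_j|/M)^{1/2}$. □

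We use the bound of Hoffman (1952): for each matrix $B$ there is a constant $C_B$ such that, whenever $\{x\geq0:Bx=b\}$ is nonempty, every $\gamma\geq0$ lies within $l_1$-distance $C_B|B\gamma-b|$ of it.

**LEMMA A1.** *Let $\Delta(\gamma)=F(\beta^0,\gamma)-2\Omega(\beta^0)$. Whenever this is finite,*
$$\Delta(\gamma)=\sum_k(1-\rho_k)\gamma_k+\sum_{j\in\mathcal A}y_j\frac{\{a_j(\gamma)-a_j^0\}^2}{a_j(\gamma)},\tag{A1}$$
$$\sum_{j\in\mathcal A}|a_j(\gamma)-a_j^0|+\sum_{j\in\mathcal C}a_j(\gamma)\leq C\{\Delta(\gamma)^{1/2}+\Delta(\gamma)\},\qquad\sigma\sum_{j\in\mathcal C}a_j(\gamma)\leq C\Delta(\gamma).\tag{A2}$$
*For every $u$,*
$$\Omega(\beta^0+u)\geq\Omega(\beta^0)-C|u_{\mathcal A}|.\tag{A3}$$
*If $j\in\mathcal C$ belongs to a group $k$ with $1-\rho_k\leq M(\sigma+r^{1/3})$, then*
$$\Omega(\beta^0+t1_j)-\Omega(\beta^0)\leq C(r+|t|)r/\lambda^*.\tag{A4}$$

*Proof.* We have $\Omega(\beta^0)=\sum_{\mathcal A}y_ja_j^0$ and $\sum_k\rho_k\gamma_k=\sum_{\mathcal A}y_ja_j(\gamma)$. Expanding the squares now gives (A1).

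Since $y_j\leq1$ and $a_j^0\leq\Omega(\beta^0)$, Condition 3 gives $M^{-1/2}\leq a_j^0\leq M^{3/2}$ and $y_j\geq M^{-4}$. Hence $x=|a_j(\gamma)-a_j^0|$ satisfies $x^2\leq C(1+x)\Delta(\gamma)$. This bounds the sum over $\mathcal A$ in (A2).

Next,
$$\Gamma=\Big\{\gamma\geq0:\ a_j(\gamma)=a_j^0\ (j\in\mathcal A),\ \sum_k\gamma_k=\Omega(\beta^0)\Big\}.\tag{A5}$$
For arbitrary $\gamma\geq0$, the residual in the last equation is
$$\sum_k(1-\rho_k)\gamma_k+\sum_{\mathcal A}y_j\{a_j(\gamma)-a_j^0\}.$$
All residuals are therefore at most $C\{\Delta(\gamma)^{1/2}+\Delta(\gamma)\}$ in absolute value. Merge groups with equal traces by adding their weights. The system then has a zero-one matrix with at most $M+1$ rows and $2^M$ columns, so its Hoffman constant depends only on $M$.

Inactive groups have zero weight on $\Gamma$, so their total weight in $\gamma$ obeys the same bound as the residuals. Groups meeting $\mathcal C$ are inactive, have at most $M$ members, and satisfy $1-\rho_k\geq\sigma$. This and (A1) prove (A2).

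For (A3), note that
$$F(\beta,\gamma)\geq\sum_{\mathcal A}\{y_ja_j(\gamma)+|\beta_j|/a_j(\gamma)\}\geq2\sum_{\mathcal A}(y_j|\beta_j|)^{1/2}.$$
The right side equals $2\Omega(\beta^0)$ at $\beta^0$, and $|\beta_j^0+u_j|^{1/2}\geq|\beta_j^0|^{1/2}-M^{1/2}|u_j|$ on $\mathcal A$.

For (A4), add $z=\lambda^*/r$ to the $k$th coordinate of a member of $\Gamma$. By (A1), twice the left side of (A4) is at most $(1-\rho_k)z+Cz^2+|t|/z$. Now use $z\leq r^{1/3}$ and $(\sigma+r^{1/3})z=r/z$. □

*Proof of Theorem* 1. Since $\Gamma$ is convex, it contains a vector $\gamma^*$ that is positive on all active groups. Add $|u_{\mathcal C_1}|^{1/3}$ to its critical coordinates and $|u_{\mathcal C_2}|^{1/2}$ to its slack coordinates. Evaluating $F(\beta^0+u,\cdot)$ there and using (A1) gives the upper bound in (3).

Now let $\gamma$ minimize $F(\beta^0+u,\cdot)$. Lemma 1(b) gives $a_j(\gamma)\geq|\beta_j^0+u_j|^{1/2}\geq c$ on $\mathcal A$. Thus
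$$H:=\Delta(\gamma)+\sum_{j\notin\mathcal A}\frac{|u_j|}{a_j(\gamma)}=2\{\Omega(\beta^0+u)-\Omega(\beta^0)\}+O(|u_{\mathcal A}|),$$
and $H\leq1$ for small $u$. By Lemma 1(b), (A2) and (A1) respectively, $a_j(\gamma)$ is at most $C$ on $\mathcal B$, at most $CH^{1/2}$ on $\mathcal C_1$, and at most $CH$ on $\mathcal C_2$. Since $|u_j|\leq Ha_j(\gamma)$ off $\mathcal A$, we obtain $\omega(u)\leq CH$. This is the lower bound.

For the limit, let $u=tv_t$, where $v_t\to v$ and $v_t$ vanishes on $\mathcal C_2$. The infimum in (4) is unchanged if $z$ is required to be positive on critical groups. For such $z$, evaluating $F$ at $\gamma^*+t^{1/3}z$ and using (A1) shows that the upper limit is at most half the expression in braces. Hence it is at most $\Psi(v)$.

Conversely, take the minimizer $\gamma$ above, for which $H=O(t^{2/3})$, and put $z=t^{-1/3}(\gamma-\gamma^*)$. Its slack coordinates are $O(t^{1/3})$ by (A1), and $a_j(z)=O(1)$ on $\mathcal A$ by (A2). Set the slack coordinates to zero and add their former sum to every critical coordinate. The result is feasible in (4). This operation changes $a_j(z)$ by $o(1)$ on $\mathcal A$ and does not decrease it on $\mathcal C_1$. Therefore
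$$t^{-2/3}H\geq2\Psi(v_t)-o(1).$$
For any $\epsilon\in(0,1)$, eventually $|v_{t,j}|\geq(1-\epsilon)|v_j|$ for all $j$, and then $\Psi(v_t)\geq(1-\epsilon)\Psi(v)$. We have proved convergence along every family $v_t\to v$, which gives locally uniform convergence. □

*Proof of Lemma* 2. The criterion is nondecreasing along the iterations and $\ell\leq0$, so the iterates are bounded. Let $\bar Q$ be the limiting criterion value. At any iterate, one block has just been optimized and the other is optimized next. Changing either block alone therefore gives a value at most $\bar Q$. By continuity the same holds at a limit point, where the criterion equals $\bar Q$.

At a stationary point, optimality in $\theta_j$ gives $2a_j(\hat\gamma)U_j(\hat\beta)=\lambda\operatorname{sgn}(\hat\theta_j)$ when $\hat\theta_j\neq0$. In that case $a_j(\hat\gamma)>0$, and (5) follows. Optimality in $\gamma_k$ gives $\sum_{j\in g_k}\hat\theta_jU_j(\hat\beta)\leq\lambda/2$, with equality if $\hat\gamma_k>0$. Substituting (5) yields the conditions of Lemma 1(b). □

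The second derivatives of $\ell$ are at most one in absolute value, by their expression as risk-set covariances. We also need bounds valid on all of $\mathbb R^p$. The second bound below matters because, when $p>n$, overfitting can increase $\ell$ by an amount of order $\log n$.

**LEMMA A2.** *Let $\Lambda(u)=\ell(\beta^0+u)-\ell(\beta^0)$ and $\phi(t)=\min(t,t^2)$. There is a random $\xi=O_p(r)$, at least as large as $\lambda$ and $\max_j|U_j^0|$, such that with probability tending to one, for all $u$,*
$$\Lambda(u)\leq\xi|u|-c\phi(\|u\|),\tag{A6}$$
$$\Lambda(u)\leq C(1+\|u\|+\xi|u|)^{1/2},\tag{A7}$$
*and, for all $u$ with at most $M$ nonzero entries,*
$$\Lambda(u)\leq u'U^0-c\phi(\|u\|).\tag{A8}$$

*Proof.* When failures are listed in time order, $nU_j^0$ is a sum of at most $n$ martingale differences bounded by two. Azuma's inequality gives $\operatorname{pr}(|U_j^0|>t)\leq2\exp(-nt^2/8)$; see Huang et al. (2013, Lemma 3.3). Hence $\max_j|U_j^0|=O_p(r)$.

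Since $|\beta^0|\leq M^2$, Condition 2 bounds $\operatorname{pr}(Y=\tau\mid X)$ and $\operatorname{pr}(\delta=1\mid X)$ away from zero. With probability tending to one, there are at least $cn$ subjects of each kind.

For independent and identically distributed vectors $Z_1,\dots,Z_m$ with entries bounded by two, symmetrization, contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) and Hoeffding's inequality give
$$E\sup_{|u|\leq1}\Big|\frac1m\sum_l|u'Z_l|-E|u'Z_1|\Big|\leq C\Big(\frac{\log p}{m}\Big)^{1/2}.$$
Apply this to $X_i-EX$, and to $Z_l=1(Y_{2l-1}=Y_{2l}=\tau)(X_{2l}-X_{2l-1})$. Jensen's inequality and Condition 1 give $E|u'Z_l|\geq c\|u\|$. Thus, for some $\varepsilon=O_p(r)$ and all $u$,
$$\frac1n\sum_{l\leq n/2}|u'Z_l|\geq c(\|u\|-\varepsilon|u|)_+,\qquad\frac1n\sum_i|u'(X_i-EX)|\leq M\|u\|+\varepsilon|u|.\tag{A9}$$

Let $E_i$ average over $R_i$ with weights proportional to $\exp(\beta^{0\prime}X_l)$. Each weight is at least $c/n$. With $V=u'(X-E_iX)$,
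$$u'U^0-\Lambda(u)=\frac1n\sum_{i\in D}\log E_ie^V.$$
Put $\mu=E_i|V|$ and $f(x)=e^x-1-x$. Since $f$ is nonnegative and convex, and $E_iV=0$,
$$E_ie^V\geq1+E_if(V_+)\geq1+f(\mu/2).$$
Hence $\log E_ie^V\geq c\phi(\mu)$. Subjects with $Y=\tau$ belong to every risk set, so the triangle inequality gives $\mu\geq cn^{-1}\sum_l|u'Z_l|$. By (A9),
$$\Lambda(u)\leq u'U^0-c\phi\{(\|u\|-\varepsilon|u|)_+\}.$$
Take $\xi=C(\varepsilon+\lambda+\max_j|U_j^0|)$. Then (A6) follows because $\phi$ is Lipschitz, and (A8) follows because $|u|\leq M^{1/2}\|u\|$ for the vectors concerned.

For (A7), put $\eta_i=(\beta^0+u)'(X_i-EX)$, and let $d_m$ be the number of failures with $\lfloor\eta_i\rfloor=m$. The $l$th last failure in this class has $l$ members of the class in its risk set, so its partial likelihood factor is at most $e/l$. The product over the class is at most $e^{d_m}/d_m!\leq(e^2/d_m)^{d_m}$. At $\beta^0$ every factor is at least $c/n$. Consequently,
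$$n\Lambda(u)\leq Cn+\sum_md_m\log(n/d_m)\leq Cn+\sum_m\{d_m|m|^{1/2}+n\exp(-|m|^{1/2})\},$$
where the second step applies $\log x\leq x$ to $x=n\exp(-|m|^{1/2})/d_m$. By Jensen's inequality, $\Lambda(u)\leq C+(1+n^{-1}\sum_i|\eta_i|)^{1/2}$. Now use (A9). □

*Proof of Theorem* 2. Let $u=\hat\beta-\beta^0$ and $\hat a_j=a_j(\hat\gamma)$. All inequalities below hold with probability tending to one. The hypothesis implies $\xi^{3/2}=o_p(\lambda)$.

We begin with consistency. Let $S=\sum_j|u_j|^{1/2}$. Lemma 1(a) and (6) give the first inequality below, and Hölder's inequality gives the second:
$$c\lambda S\leq\Lambda(u)+o_p(1),\qquad|u|^3\leq S^2\|u\|^2.\tag{A10}$$
Suppose that $\|u\|\geq1$. Since $\Lambda(u)\geq-o_p(1)$, (A6) gives $\|u\|\leq C\xi|u|$. The second inequality in (A10) then gives $\xi|u|\leq C\xi^3S^2$. In particular $1\leq C\xi^{3/2}S$, and (A7) gives $\Lambda(u)\leq C\xi^{3/2}S$. The first inequality in (A10) now yields $\lambda\leq C\xi^{3/2}$, a contradiction.

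Therefore $\|u\|<1$. By (A6), (A10) and Young's inequality,
$$c\|u\|^2+c\lambda S\leq\xi S^{2/3}\|u\|^{2/3}+o_p(1)\leq\tfrac c2\|u\|^2+C\xi^{3/2}S+o_p(1).$$
Hence $\|u\|=o_p(1)$. It follows that $\hat a_j\geq|\hat\beta_j|^{1/2}\geq c$ on $\mathcal A$.

We next count the weakly penalized variables in $\mathcal C$. Define
$$P=\sum_{j\notin\mathcal A}\frac{|u_j|}{\hat a_j},\qquad J=\Big\{j\in\mathcal C:\hat a_j>\frac{\lambda}{4\xi}\Big\},\qquad\nu=1+\#J.$$
By (5), concavity of $\ell$ and (A6),
$$\tfrac12\lambda P-C\lambda|u_{\mathcal A}|\leq u'U(\hat\beta)\leq\Lambda(u)\leq\xi|u|-c\|u\|^2.\tag{A11}$$
We have $\xi|u_{\mathcal C\setminus J}|\leq\lambda P/4$, and there are at most $M\nu$ other coordinates. Thus $c\|u\|^2+\lambda P/4\leq C\xi\nu^{1/2}\|u\|$, which gives
$$\|u\|\leq C\nu^{1/2}\xi,\qquad P\leq C\nu\xi^2/\lambda,\qquad|u|\leq C\nu\xi.$$

Take $\gamma^*\in\Gamma$ and let $F_1(\gamma)=\sum_k\gamma_k+\sum_{\mathcal A}|\hat\beta_j|/a_j(\gamma)$. Compare the minimizer $\hat\gamma$ of $F(\hat\beta,\cdot)$ with $(\hat\gamma+\gamma^*)/2$. Convexity of $F_1$ gives
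$$F_1(\hat\gamma)+P\leq\tfrac12F_1(\hat\gamma)+\tfrac12F_1(\gamma^*)+2P.$$
At both $\hat\gamma$ and $\gamma^*$, the function $F_1$ differs from $F(\beta^0,\cdot)$ by at most $C|u_{\mathcal A}|$. Since $\xi\geq\lambda$,
$$\Delta(\hat\gamma)\leq2P+C|u_{\mathcal A}|\leq C\nu\xi^2/\lambda.$$
Substitution in (A2) yields
$$\frac{\nu-1}{4}\leq\frac\xi\lambda\sum_{j\in\mathcal C}\hat a_j\leq C\nu\min\Big(\frac{\xi^2}{\lambda^{3/2}}+\frac{\xi^3}{\lambda^2},\ \frac{\xi^3}{\sigma\lambda^2}\Big).$$
The minimum is $o_p(1)$ by (7): use its first argument if $\sigma\leq r^{1/3}$, and its second otherwise. Hence $\nu=1$ and $\sum_{\mathcal C}\hat a_j=o_p(\lambda/\xi)$. Also $\max_j|U_j(\hat\beta)|\leq\xi+|u|\leq C\xi$. The equality in (5) is therefore impossible for $j\in\mathcal C$, and $\hat\beta_{\mathcal C}=0$.

Now (A8) applies in (A11), giving
$$\|u\|\leq C\Big(\lambda+\max_{j\in\mathcal A\cup\mathcal B}|U_j^0|\Big)=O_p(\lambda+n^{-1/2}).$$

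Finally, $\Delta(\hat\gamma)\leq C\xi^2/\lambda=o_p(1)$. By (A2), $\hat y_j=|\hat\beta_j|/\hat a_j^2$ equals $y_j+o_p(1)$ on $\mathcal A$. Each $j\in\mathcal B$ belongs to a group of load one, so Lemma 1(b) forces $\hat y_j=o_p(1)$. Hence $\sum_{j\in g_k}\hat y_j=\rho_k+o_p(1)$ uniformly in $k$. Lemma 1(b) then gives the assertion about $\hat\gamma$. □

*Proof of Theorem* 3. Let $u$ be supported on a set $\mathcal S$ of at most $M$ variables, and put $\zeta=\lambda+\max_{j\in\mathcal S}|U_j^0|=o_p(1)$. By (A3) and (A8), with probability tending to one,
$$Q_n(\beta^0+u)-Q_n(\beta^0)\leq C\zeta\|u\|-c\phi(\|u\|)\leq C\zeta^2.\tag{A12}$$
On the other hand, if $j$ is as in (A4) and $0<t\leq U_j^0$, the bound on second derivatives gives
$$Q_n(\beta^0+t1_j)-Q_n(\beta^0)\geq t^2/2-C(r+t)r\lambda/\lambda^*.\tag{A13}$$

(a) The stated condition is equivalent to $\lambda/\lambda^*\to\infty$, so Theorem 2 gives sufficiency. Suppose instead that $\lambda/\lambda^*$ is bounded along a subsequence. Pass to a further subsequence on which $\beta^0$ converges and a fixed $j\in\mathcal C$ belongs to a group with $1-\rho_k=\sigma$.

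The score martingale, scaled by $n^{-1/2}$, has jumps at most $2n^{-1/2}$ in each coordinate. Its predictable variation converges to the information matrix at the limit of $\beta^0$, because the covariates are bounded and every risk set contains a positive fraction of the sample. This matrix is positive definite by Conditions 1 and 2. The martingale central limit theorem, as used by Andersen & Gill (1982), therefore gives a nondegenerate normal limit for $n^{1/2}U^0$.

For each $L>0$, it follows that the event
$$n^{1/2}U_j^0\geq L,\qquad\max_{i\neq j}n^{1/2}|U_i^0|\leq1$$
has positive limiting probability. On this event, (A12) bounds the gain of every vector with $\beta_j=0$ by $C/n$. With $t=Ln^{-1/2}$, the gain in (A13) is at least $\{L^2/2-C(1+L)\}/n$. The constants do not depend on $L$, so $\hat\beta_j\neq0$ when $L$ is large. This proves necessity.

For fixed $\beta^0$ and $j\in\mathcal B$, (3) bounds the penalty increment by $C\lambda t\leq CL/n$, and the same argument applies.

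(b) For each of the designated variables, $U_j^0=n^{-1}\sum_iX_{ij}m_i$, where
$$m_i=\delta_i-\sum_{l\in D:\,i\in R_l}\frac{\exp(\beta^{0\prime}X_i)}{\sum_{s\in R_l}\exp(\beta^{0\prime}X_s)}.$$
The $m_i$ are independent of the designated variables. With probability tending to one, at least $cn$ of them satisfy $m_i\leq-c$, namely those with $Y_i=\tau$.

Condition on the $m_i$. Divide the sample into $q=\lfloor\epsilon\log p\rfloor$ blocks, each containing at least $cn/q$ of these subjects. A weighted sum of independent signs is symmetric and has kurtosis at most three. By the Paley–Zygmund inequality, it exceeds half its standard deviation with probability at least $3/32$. Applying this in every block shows that $U_j^0\geq c(q/n)^{1/2}$ with conditional probability at least $(3/32)^q$. This exceeds $p^{-1/(2M)}$ for a small fixed $\epsilon$.

These events are conditionally independent over at least $p^{1/M}$ variables. Hence, with probability tending to one, some designated $j$ has $U_j^0\geq cr$, and (A13) gives a gain of at least $cr^2$. By (A12) with $\mathcal S=\mathcal A\cup\mathcal B$, every vector with $\beta_{\mathcal C}=0$ gains at most $O_p(n^{-1}+\lambda^2)=o_p(r^2)$. □

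*Proof of Theorem* 4. When $\beta$ converges, minimizers of $F(\beta,\cdot)$ remain bounded. Their limit points minimize the limiting problem, since $F$ is lower semicontinuous and $\Omega$ is continuous. Among vectors with a given support, the $a_j^0$ and the loads are therefore continuous. Hoffman's bound applied to (A5) also shows that a group active at one such vector is active at all nearby ones. We claim that the structure is stable if and only if $\sigma$ never vanishes.

If it is not stable, there are two nonnegative vectors with the same support and a variable $j$ that lies in $\mathcal B$ for one and in $\mathcal C$ for the other. On the segment joining them, the set where $j\in\mathcal B$ is open, nonempty and proper. At a boundary point, $j\in\mathcal C$, and by continuity some group containing $j$ has load one. Thus $\sigma=0$.

Conversely, suppose that $j\in\mathcal C$ belongs to a group $k$ of load one. Its trace $\mathcal T$ is nonempty and maximal among traces, because all $y_i$ are positive. Consider the vector equal to one on $\mathcal T$, to $\epsilon$ on $\mathcal A\setminus\mathcal T$, and to zero elsewhere.

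At $\epsilon=0$, weight $(\#\mathcal T)^{1/2}$ on group $k$ alone is optimal, and group $l$ has load $\#(g_l\cap\mathcal T)/\#\mathcal T$. Every minimizer is thus supported on groups containing $\mathcal T$, and by maximality these intersect $\mathcal A$ exactly in $\mathcal T$. For small $\epsilon>0$, one of these groups must have positive weight. Moving that weight to $k$ shows that $k$ is active. Hence $j\in\mathcal B$ for this vector, and the structure is not stable. This proves the claim.

For a stable structure, compactness bounds $\sigma$ away from zero on each class in the definition of uniform validity. Each class contains $\beta^0=0$, for which $\sigma=1$. Applying Theorem 3(a) to arbitrary sequences in the class proves (a). For an unstable structure, $n^{2/3}\lambda\to\infty$ suffices along every sequence and is necessary at a vector with $\sigma=0$. This proves (b).

For (c), suppose that the $G_j$ are nested or disjoint, and let group $k$ have a nonempty maximal trace. The sets $G_j$ with $j$ in this trace all contain $k$, so they form a chain. The smallest contains a group $l$ of positive weight. The trace of $l$ contains that of $k$, hence equals it, so $k$ is active. Conversely, active groups have load one and so have nonempty maximal traces. Thus $\mathcal A$ determines the active groups.

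Finally, suppose that each group has a variable of its own, and that there are $k_1\in G_i\setminus G_j$, $k_2\in G_i\cap G_j$ and $k_3\in G_j\setminus G_i$. Give coefficient one to $i$, to $j$, and to one unshared variable in each of groups $k_1$ and $k_3$. Set all other coefficients to zero. By Lemma 1(b), weight $2^{1/2}$ on each of $k_1$ and $k_3$ is optimal, with $a^0=2^{1/2}$ and $y=1/2$ at all four variables.

The unshared variable forces $\gamma_{k_1}=2^{1/2}$ throughout $\Gamma$, and variable $i$ then forces $\gamma_{k_2}=0$. Group $k_2$ has load one, so it is critical. Its own variable lies in $\mathcal C_1$, whence $\sigma=0$. □

*Proof of Theorem* 5. The first inequality in (A12) shows that $\hat v_n=n^{1/2}(\hat\beta-\beta^0)$ is bounded in probability. Uniformly on compact sets,
$$n\Lambda(n^{-1/2}v)=v'W_n-\tfrac12v'Iv+o_p(1),$$
where $W_n=n^{1/2}U^0\to W$ in distribution (Andersen & Gill, 1982).

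Let $\Pi_n(v)=n\lambda\{\Omega(\beta^0+n^{-1/2}v)-\Omega(\beta^0)\}$. Let $\Pi$ be the limiting penalty in the theorem, taken to be infinite where the constraints fail. Theorem 1 gives $\Pi_n(v)\to\Pi(v)$ for every $v$. We also have $\liminf\Pi_n(v_n)\geq\Pi(v)$ whenever $v_n\to v$. If $\Pi(v)=\infty$, this follows from (3). If $\Pi(v)=0$, it follows from (A3). Otherwise, set the $\mathcal C_2$ coordinates of $v_n$ to zero, which cannot increase $\Pi_n$, and use the convergence to (4).

By (A3), the maximizers of $v'W_n-v'Iv/2-\Pi_n(v)$ are also bounded in probability, so $\hat v_n$ maximizes this function up to an error $o_p(1)$. Take a subsequence along which $\hat v_n$, $W_n$ and this error converge jointly in distribution, and use an almost sure representation. The two properties of $\Pi_n$ show that the limit of $\hat v_n$ maximizes $v'W-v'Iv/2-\Pi(v)$.

The maximum value is a finite convex function of $W$, and every maximizer is a subgradient of it. Such a function is differentiable almost everywhere, and $W$ has a density. The maximizer is therefore almost surely unique, which identifies every subsequential limit. □

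*Proof of Theorem* 6. The penalty is $\lambda\Omega(w\beta)$, with the product taken coordinatewise. With probability tending to one, the nonzero entries of $w\beta^0$ have absolute values in $[1/2,2]$, so (A3) holds at $w\beta^0$ with a fixed constant. As in (A12), $\hat\beta-\beta^0=O_p(n^{-1/2})$. Comparing criterion values gives
$$\lambda\Omega(w\hat\beta)\leq\lambda\Omega(w\beta^0)+O_p(n^{-1}),$$
so $\sum_k\hat\gamma_k=\Omega(w\hat\beta)=O_p(1)$.

If $\hat\beta_j\neq0$, the weighted form of (5) is $2a_j(\hat\gamma)|U_j(\hat\beta)|=\lambda w_j$. The left side is $O_p(n^{-1/2})$, whereas $(\lambda w_j)^{-1}=O_p(\log n)$ for $j\notin\mathcal A$. These coefficients therefore vanish with probability tending to one. On $\mathcal A$ we have $a_j(\hat\gamma)\geq(w_j|\hat\beta_j|)^{1/2}\geq c$, so $U_{\mathcal A}(\hat\beta)=O_p(\lambda)$. Taylor expansion gives
$$\hat\beta_{\mathcal A}-\beta^0_{\mathcal A}=I_{\mathcal{AA}}^{-1}U^0_{\mathcal A}+o_p(n^{-1/2}),$$
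which proves (a).

In Example 1, expanding $U(\tilde\beta)=0$ and subtracting gives
$$\hat\beta_{\mathcal A}-\tilde\beta_{\mathcal A}=I_{\mathcal{AA}}^{-1}I_{\mathcal A5}\tilde\beta_5+o_p(n^{-1/2}).$$
Put $\hat b_j=|\hat\beta_j/\tilde\beta_j|$. When $\hat\beta$ has support $\mathcal A$, the minimizer of $F(w\hat\beta,\cdot)$ is unique, and $\hat\gamma_2>0$ exactly when $\hat b_2\hat b_3>\hat b_1\hat b_4$. Now
$$n^{1/2}\log\frac{\hat b_2\hat b_3}{\hat b_1\hat b_4}=d'I_{\mathcal{AA}}^{-1}I_{\mathcal A5}\,n^{1/2}\tilde\beta_5+o_p(1).$$
The limit is centred normal with positive variance, which proves (b). □
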